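# $L_{1/2}$ Regularization: Tower Lower Bounds and a Sharp Conditioning Threshold for the Half Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The iterative *half* thresholding algorithm is known to converge, to identify its support in finitely many steps, and to approach a local minimizer at an eventually linear rate whenever its limit is one. We study how long this takes in the worst case, in exact arithmetic. Let the $M\times N$ matrix $A$ have full column rank, and let the step size $\mu$ satisfy $\chi I\preceq\mu A^TA\preceq\omega I$, where $0<\chi<\omega<1$ are fixed and $\omega$ is rational. If $\chi>1/4$, two consecutive iterates come close to a local minimizer within $O(N\log N)$ steps, apart from logarithmic dependence on the accuracy and the initial distance. If $\chi<1/4$, this can require a tower of exponentials of height $(N-1)/6$, from the origin or any point of a fixed cube around it, with data from a fixed finite set of rationals. For step sizes sufficiently close to $\|A\|^{-2}$, we also show that identifying the final support from the origin can require a tower of height $(N-2)/7$, even if $A^TA$ is arbitrarily close to the identity. The hard instances are exactly tuned, and no claim is made about generic data.**

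***Index Terms*— Condition number, half thresholding, iteration complexity, $L_{1/2}$ regularization, lower bounds, support identification.**

## I. Introduction

Sparse solutions of a noisy linear system $y\approx Ax$, with $A\in\mathbb R^{M\times N}$, are often sought through $L_{1/2}$ regularization,

$$\min_{x\in\mathbb R^N}\ C_\lambda(x)=\|y-Ax\|^2+\lambda\sum_{i=1}^N|x_i|^{1/2}. \tag{1}$$

Xu, Chang, Xu, and Zhang [1] gave a closed form for the associated thresholding operator and proposed the *half* algorithm

$$x(n+1)=H_{\lambda\mu,1/2}\big(x(n)+\mu A^T(y-Ax(n))\big) \tag{2}$$

as a fast solver, with $\mu$ slightly below $\|A\|^{-2}$. Their convergence theorem gives no iteration count.

That theorem has since been strengthened. Convergence for all $\mu<\|A\|^{-2}$ follows from [2] or [3]. Zeng, Lin, Wang, and Xu [3] proved that the support is eventually a fixed set $S$. They also showed that the limit is a local minimizer, approached at an eventually linear rate, if $\mu\sigma_{\min}(A_S)^2>1/4$. Hu, Li, Meng, and Yang [4] proved that every local minimizer has a positive definite Hessian on its support, and obtained linear convergence whenever the limit is a local minimizer. A recent support identification theorem appears in [5]. These results do not bound the time at which the linear phase begins.

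The closest lower bound we know is that of Du *et al.* [6]; see also [7]. They constructed a smooth function from splines on which gradient descent meets a chain of strict saddle points. Each saddle multiplies the delay by a constant, so the total time is exponential in the dimension. Problem (1) leaves much less freedom, since its nonconvex part is fixed and separable.

The main contribution of this paper is to show that (2) can nevertheless be far slower. Write $\mathrm{tw}(0)=1$ and $\mathrm{tw}(m+1)=2^{\mathrm{tw}(m)}$. Fix a rational $\omega\in(0,1)$, take $\mu=\omega\|A\|^{-2}$, and consider matrices of full column rank with condition number at most $\kappa$.

1) If $\kappa<2\sqrt\omega$, the algorithm comes close to a local minimizer in nearly linearly many steps (Theorem 1).
2) If $\kappa>\max\{1,2\sqrt\omega\}$, this can take $\mathrm{tw}(m)$ steps in dimension $6m+1$, with data entries of bounded bit length (Theorem 2).
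3) For every $\kappa>1$ and all $\omega$ close enough to $1$, reaching the *final* support can take $\mathrm{tw}(m)$ steps in dimension $7m+2$ (Theorem 3).

Thus the convergence theorems of [1]–[4] cannot be supplemented by any elementary bound, that is, any fixed stack of exponentials in the input length, on the time needed to approach the limit.

The idea of letting each stage contract the escape direction of the next is taken from [6]. Slow escape from a degenerate equilibrium and resonance between multipliers are classical phenomena [8]. The constant $1/4$ is that of [3], and Theorem 1 is a quantitative form of their argument. What is new is the realization of tower growth within (1), and the resulting sharpness of that constant.

Section II normalizes the algorithm. Sections III–V prove the three theorems, and Section VI concludes.

## II. Normal Form of the Half Algorithm

### A. Notion and Notation

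Dividing $x$ and $y$ by $(\lambda\mu/2)^{2/3}$ reduces (2) to the case $\lambda\mu=2$, which we assume throughout. With $B=I-\mu A^TA$ and $f=\mu A^Ty$, the iteration is

$$x_i(n+1)=h\big(z_i(x(n))\big),\qquad z(x)=Bx+f. \tag{3}$$

By [1, (14) and (38)], $h$ is odd, vanishes on $[-3/2,3/2]$, and on $(3/2,\infty)$ is the inverse of the restriction to $(1,\infty)$ of

$$\psi(x)=x+\frac1{2\sqrt x}.$$

Hence $h$ is nondecreasing, $|h(z)|\le|z|$, and its nonzero values exceed $1$ in modulus. Also $|h(z)-z|\le3/2$, and $|h(z)-z|\le1/2$ when $|z|>3/2$.

We have $\psi'(x)=1-x^{-3/2}/4$, $\psi''>0$, and $\psi'''<0$. The formulas $h'=1/\psi'$, $h''=-\psi''/\psi'^3$, and $h'''=(3\psi''^2-\psi'\psi''')/\psi'^5$ give

$$1<h'<\tfrac43,\qquad -1<h''<0,\qquad h'''>0\quad\text{on }(3/2,\infty). \tag{4}$$

On bounded subsets of this interval, $h''$ and $h'''$ are bounded away from zero.

Put $F=\mu C_\lambda/2$ and extend $\psi$ as an odd function. On the support $S$ of $x$, the gradient and Hessian of $F$ are

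$$\big(\psi(x_i)-z_i(x)\big)_{i\in S},\qquad \operatorname{diag}\big(\psi'(x_i)\big)_{i\in S}-B_{SS}. \tag{5}$$

Since $|x|^{1/2}$ has infinite slope at zero, a point that is a strict local minimizer on its own support is a strict local minimizer in $\mathbb R^N$. In particular, the origin always is one. For this reason the next definition uses two iterates.

*Definition 1:* $T_{\rm loc}(\varepsilon)$ is the least $n$ such that $x(n)$ and $x(n+1)$ both lie within Euclidean distance $\varepsilon$ of the same local minimizer. $T_{\rm supp}$ is the least $n$ from which the support of the iterates is constant.

### B. Realization by Rational Data

We shall specify $B$ and $f$ directly. The following lemma recovers $A$ and $y$.

*Lemma 1:* Let $\omega\in(0,1)$ be rational. Let $B\succeq(1-\omega)I$ be symmetric of order $N-1$, with at most five nonzero entries per row and all absolute row sums below $1$. Suppose that the entries of $B$ and $f$ lie in a finite set $\Sigma_0\subset\mathbb Q$. Then there are $A$ and $y$, with $M=O(N)$ and entries in a finite subset of $\mathbb Q$ depending only on $\Sigma_0$ and $\omega$, such that

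$$A^TA=\operatorname{diag}\big((I-B)/\omega,\,1\big),\qquad \omega A^Ty=(f,0),\qquad \|A\|=1.$$

*Proof:* The matrix $(I-B)/\omega$ is strictly diagonally dominant with positive diagonal. It is therefore a positive rational combination of $O(N)$ matrices $vv^T$, where $v$ is a coordinate vector or a sum or difference of two, and every coordinate vector occurs. Writing each coefficient as a sum of four rational squares produces the rows of $A$.

For each $i$, choose a row whose only nonzero entry $\theta_i$ is in column $i$, and put $f_i/(\omega\theta_i)$ in that position of $y$. Append a row and a column with the single nonzero entry $1$, and set the remaining entries of $y$ to zero. Finally, $(I-B)/\omega\preceq I$ gives $\|A\|=1$. ∎

With $\mu=\omega$ and $\lambda=2/\omega$, the first $N-1$ coordinates follow (3). The last coordinate is decoupled and vanishes for $n\ge1$ if $\|x(0)\|_\infty\le1$. We ignore it below.

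## III. Polynomial Bound Above the Threshold

*Theorem 1:* Suppose that $\chi I\preceq\mu A^TA\preceq\omega I$ with $1/4<\chi\le\omega<1$. Let $\hat x$ be the least squares solution. For all $y$, $x(0)$, and $\varepsilon\in(0,1]$,

$$T_{\rm loc}(\varepsilon)\le C\Big(\log(2+\|x(0)-\hat x\|)+N\log\frac{2N}{\varepsilon}\Big),$$

where $C$ depends only on $\chi$ and $\omega$.

*Proof:* Write $\Delta(n)=x(n+1)-x(n)$.

*Step 1: The sign pattern changes $O(N)$ times after an initial phase.* Since $\hat x=B\hat x+f$ and $\|B\|\le1-\chi<3/4$,

$$\|x(n+1)-\hat x\|\le\tfrac34\|x(n)-\hat x\|+\tfrac32\sqrt N.$$

From some time $n_1\ge1$ with $n_1=O(\log(2+\|x(0)-\hat x\|))$, the iterates stay within $7\sqrt N$ of $\hat x$. On this ball the quadratic part of $F$ varies by at most $49N/2$. The penalty differs from its value at $\hat x$ by at most $\sum_i|x_i-\hat x_i|^{1/2}\le\sqrt7N$. Hence $F$ varies by at most $30N$.

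The descent inequality in the proof of [1, Theorem 3] reads

$$F(x(n))-F(x(n+1))\ge\tfrac12(1-\omega)\|\Delta(n)\|^2.$$

A change of sign pattern forces $\|\Delta(n)\|>1$. So there are at most $60N/(1-\omega)$ changes after time $n_1$.

*Step 2: A long run without a change ends near a local minimizer.* Suppose that $x(n),\dots,x(n+\ell+1)$ share a sign pattern, where $n\ge n_1$. By (4),

$$\Delta:=\|\Delta(n+\ell)\|\le14\sqrt N\,\big(\tfrac43(1-\chi)\big)^\ell.$$

By (3) and (5), the gradient of $F$ on the support at $x=x(n+\ell+1)$ has norm at most $\Delta$.

Choose $r_0\in(0,1)$ with $m_0=\chi-(1-r_0)^{-3/2}/4>0$. Restricted to the support, $F$ is $m_0$-strongly convex on the ball of radius $r_0$ about $x$. If $\Delta<m_0r_0/2$, then $F>F(x)$ on the boundary of this ball. Its minimizer on the ball is then interior and within $\Delta/m_0$ of $x$, and it is a strict local minimizer in $\mathbb R^N$.

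Thus $\ell=O(\log(2N/\varepsilon))$ suffices. By Step 1, such a run occurs within $O(N\ell)$ steps after $n_1$. ∎

## IV. Tower Lower Bound Below the Threshold

In this section we show that the constant $1/4$ in Theorem 1 cannot be lowered, even if the bound is replaced by an arbitrary elementary function.

*Theorem 2:* Let $\omega\in(0,1)$ be rational and $0<\chi<\min\{\omega,1/4\}$. Set $\mu=\omega$ and $\lambda=2/\omega$. There are a finite set $\Sigma\subset\mathbb Q$ and $\varepsilon_0>0$ with the following property. For each $m\ge1$ there is an instance with $N=6m+1$, $M=O(N)$, entries in $\Sigma$, $\|A\|=1$, and $\mu A^TA\succeq\chi I$, such that whenever $\|x(0)\|_\infty\le\varepsilon_0$:

1) the iterates converge to a strict local minimizer at an eventually linear rate;
2) $T_{\rm loc}(1)\ge\mathrm{tw}(m)$ and $T_{\rm supp}\ge\mathrm{tw}(m)$.

### A. Construction

Choose $s>1$, the square of a rational, so that $\beta=\psi'(s)$ satisfies $\chi<1-\beta<\omega$. Then $\beta>3/4$. Put $p=\psi(s)-\beta s=3/(4\sqrt s)$. Convexity gives

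$$\psi(x)\ge\beta x+p\qquad(x>0). \tag{6}$$

Let

$$L=s+2,\qquad G=\frac{L+2}{1-\beta},\qquad D=\frac{2G+2}{1-\beta}.$$

We choose positive rationals $t,\gamma,\xi,\eta,\nu$ **in this order**, each sufficiently small in terms of $s,\chi,\omega$ and its predecessors. None depends on $m$. In particular, we require

$$D\gamma\le t,\qquad D\xi\le\gamma/4,\qquad 2(D+1)\eta\le\xi/2,\qquad \nu G/t\le\eta/4.$$

Set $K=L/t^2$, $\alpha=\beta-2t$, and $\varepsilon_0=\gamma/4$. In this section, constants in $O(\cdot)$ depend only on $s$.

There are $m$ blocks, each with coordinates $(k,g,w,a,b,r)$. In block $j$, write $r_-=r_{j-1}$ and $w_+=w_{j+1}$, with the constants $r_0=1$ and $w_{m+1}=0$. Define

$$
\begin{aligned}
z_k&=\beta k+(1-\beta)K-tg,\\
z_g&=\beta g+t(K-k)+t(w+a+b)+\nu(a-b),\\
z_w&=\beta w+p+tg+\eta(a+b)-\xi r_-,\\
z_a&=\beta a+p-t(a+b-2s)+(t+\nu)g+\eta w+\gamma r,\\
z_b&=\beta b+p-t(a+b-2s)+(t-\nu)g+\eta w-D\gamma r,\\
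z_r&=\beta r+\tfrac32+\gamma\big(a-Db-\tfrac12\big)-\xi w_+.
\end{aligned}\tag{7}
$$

The matrix $B$ is symmetric, and $B-\beta I$ has absolute row sums $O(t)$. Thus $(1-\omega)I\preceq B\preceq(1-\chi)I$, and Lemma 1 applies.

The coordinates $k,g$ deliver an initial pulse that switches on $w,a,b$ and makes $a$ slightly larger than $b$. While $w$ is on, $a-b$ decays geometrically. When $w$ goes off, the pair is left near a degenerate saddle, and it needs at least a constant times $1/(a-b)$ steps to leave. Then $b$ vanishes and $r$ comes on, which switches off the next $w$.

### B. Order of the Switchings

*Lemma 2:* The following hold in every block.

1) For $n\ge1$, we have $2s+1<k\le K$, $0\le tg\le G$, and $0\le w,a,b,r\le D$.
2) At $n=1$, $w=a=b=r=0$. At $n=2$, $w,a,b\ge s$. For all $n\ge2$, $a\ge s$ and $a>b$.
3) For $n\ge1$, $g(n)>0$ exactly when $n<n_g$, where $2\le n_g\le n_0$ and $n_0$ depends only on $s,t$.

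*Proof:* Each entry of $z(x(0))$ is within $\gamma/4$ of the constant term in (7). This gives 1) and 2) at $n=1$, together with $tg(1)\ge s+1$.

Assume 1) at time $n$. In the last four lines of (7), the terms with a small factor, other than those containing $g$, total at most $1/2$ in modulus. These four values therefore lie between $-1/2$ and $\beta D+2G+2=D$. Moreover,

$$2s+2\le(1-\beta)K-G\le z_k\le K,\qquad 0\le tz_g\le\beta G+L+4t^2D\le G.$$

This proves 1) by induction.

At $n=1$, each of $z_w,z_a,z_b$ is at least $p+s\ge\psi(s)$, so $w,a,b\ge s$ at $n=2$. Whenever $a\ge b$,

$$z_a\ge\psi(s)+\alpha(a-s),\qquad z_a-z_b\ge\beta(a-b)+2\nu g.$$

The rest of 2) follows by induction.

For 3), put $d=t(K-k)\ge0$. Then

$$d(n+1)\le\beta d(n)+t(G+\tfrac12),\qquad g(n+1)\le\beta g(n)+d(n)+4tD. \tag{8}$$

Hence $g(n)\le O(n\beta^n/t)+O(t)$. For small $t$ this is below $1$ from some time $n_0$ on, and then $g(n)=0$.

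If $g(n)>0=g(n+1)$, then $\beta g(n)+d(n)\le3/2$, so $d(n)\le3/4$. By (8) this bound persists. It gives $z_g\le3/4+4tD\le3/2$ whenever $g=0$, so $g$ never returns. ∎

Let $W_j$ and $E_j$ be the first times $n\ge2$ at which $w_j$ and $b_j$, respectively, vanish. They may a priori be infinite. Put $E_0=0$.

If $r=0$ and either $a=b=0$ or $b>1$, then $|z_r|<3/2$. Consequently,

$$r_j(n)=0\qquad(1\le n\le E_j). \tag{9}$$

Write $u=(a-b)/2$ and $e=(a+b)/2-s$. When $r=0$,

$$z_a,\,z_b=P\pm(\beta u+\nu g),\qquad P=\psi(s)+\alpha e+tg+\eta w. \tag{10}$$

*Lemma 3:* There are $\rho\in(0,1)$ and $C_0$, independent of $\nu,j,m$, such that:

1) $W_j>\max\{n_g,E_{j-1}\}$, and $g_j(n)=w_j(n)=0$ for $n\ge W_j$;
2) $b_j(n)\ge s$ and $0<u_j(n)\le C_0\nu\rho^n$ for $2\le n\le W_j$;
3) $b_j(n)=0$ for $n\ge E_j$, and $r_j(n)>1$ for $n>E_j$.

Here $E_{j-1}$ is assumed finite, and $W_j$ is then finite as well.

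*Proof:* We use induction on $j$.

1) If $n<n_g$, then $tg\ge t\ge\xi r_-$. If $n\le E_{j-1}$, then $r_-=0$ by (9). In either case $w\ge s$ implies $z_w\ge\psi(s)$, so $w$ stays at least $s$. Once $g=w=0$, we have $|z_w|\le3/2$, so $w$ stays zero.

2) Put $\rho=\beta h'(\psi(s)+\eta/2)$. Since $h'(\psi(s))=1/\beta$, (4) gives $\rho<1$. We prove inductively that $b(n)\ge s$ and

$$u(n)\le2\nu\sum_{i=1}^{n-1}\rho^{n-1-i}g(i). \tag{11}$$

By Lemma 2, the right side is at most $C_0\nu\rho^n$, with $C_0=2n_0(G/t)\rho^{-n_0-1}$. We require $C_0\nu\le\eta/4$.

Both claims hold at $n=2$. Suppose they hold up to some $n<W_j$. Then $r(n)=0$ by (9), $P\ge\psi(s)+\eta$, and $\beta u+\nu g\le\eta/2$. Thus $z_b\ge\psi(s)+\eta/2$. It follows that $b(n+1)\ge s$ and $u(n+1)\le\rho u(n)+2\nu g(n)$, as required.

3) By 2), a finite $E_j$ exceeds $W_j$. With $g=w=b=0$ we have $|z_b|\le3/2$ and

$$z_r\ge\beta r+\tfrac32+\tfrac\gamma2-\xi D>\beta r+\tfrac32. \tag{12}$$

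Finally, for $n>\max\{n_g,E_{j-1}\}$ we have $g=0$ and $r_-\ge1$, so $z_w\le\beta w+p-\xi/2$. If $w(n+1)>0$, then (6) gives $w(n+1)\le w(n)-\xi/2$. Hence $W_j$ is finite. ∎

### C. Escape from the Degenerate Saddle

*Lemma 4:* There are $C_1,u_*>0$, depending only on $s,t$, such that if $W_j<\infty$ and $u_j(W_j)\le u_*$, then

$$\frac1{2C_1u_j(W_j)}<E_j-W_j<\infty.$$

*Proof:* Between times $W_j$ and $E_j$ the pair evolves by

$$a'=h(P+\beta u),\qquad b'=h(P-\beta u),\qquad P=\psi(s)+\alpha e.$$

In this proof, subscripts on $u$ and $e$ count the steps since $W_j$.

*Step 1: Lower bound.* Since $\alpha h'(\psi(s))<1$, there is $\delta_0\in(0,\psi(s)-3/2)$ such that $\ell=h'(\psi(s)-\delta_0)$ satisfies $\ell\alpha<1$. Put $C_1=2\ell/(1-\ell\alpha)$, so that $\ell(\alpha C_1+2)=C_1$. Put $u_*=\delta_0/C_1$.

Suppose that $b\ge s-C_1u_0$ and $u\le2u_0$, as is true initially. Then

$$z_b\ge\psi(s)-(\alpha C_1+2)u_0\ge\psi(s)-C_1u_0\ge\psi(s)-\delta_0.$$

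Hence $b'>0$ and $b'\ge s-C_1u_0$. By (4),

$$u'\le\beta h'(z_b)u\le(1+C_1u_0)u.$$

For $i\le1/(2C_1u_0)$ we have $(1+C_1u_0)^i<2$. The two assumptions therefore persist for all such $i$, which proves the lower bound.

*Step 2: Finiteness.* Suppose that $b$ never vanishes, so that $z_a,z_b\in(3/2,D]$ at every step. Concavity gives $e'\le h(P)-s\le(\alpha/\beta)e$, and hence $e_i\le D(\alpha/\beta)^i$. By (4),

$$\beta h'(P)\ge1-\epsilon_i,\qquad \epsilon_i=\min\{\tfrac14,\,D(\alpha/\beta)^i\}.$$

Since $h'''$ is bounded below by a positive constant on $(3/2,D]$, Taylor's formula gives, for some $c>0$,

$$u_{i+1}\ge(1-\epsilon_i)u_i+cu_i^3.$$

The $\epsilon_i$ are summable and $u_0>0$, so $\underline u=\inf_iu_i>0$. But then $u_{i+1}-u_i\ge c\underline u^3-D\epsilon_i$, which contradicts $u_i\le D$. ∎

### D. Proof of Theorem 2

*Step 1: The switching times.* Choose $\Lambda\ge1$ with $\rho^{-\Lambda}\ge2$. Impose the last conditions on $\nu$, namely $C_0\nu\le u_*$ and $4C_0C_1\Lambda\nu\le1$. By Lemmas 3 and 4, the times $E_j$ are finite and increasing, and

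$$E_j>\frac{\rho^{-W_j}}{2C_0C_1\nu}\ge2\Lambda\cdot2^{E_{j-1}/\Lambda}.$$

Therefore $E_j/\Lambda\ge\mathrm{tw}(j)$ for $j\ge1$. Since $r_m$ comes on at time $E_m+1$, we obtain $T_{\rm supp}>\mathrm{tw}(m)$.

*Step 2: Convergence.* For $n>E_m$, the support $S$ consists of the coordinates $k,a,r$ of all blocks. By (12), $r(n+1)\ge\beta r(n)+1$. Since $1/(1-\beta)=4s^{3/2}$, eventually $r\ge2s$. Also $k\ge2s$ and $a\ge s$.

The absolute row sums of $B_{SS}$ are $\beta-t+\gamma<\psi'(s)$ in the rows of $a$, and at most $\beta+\gamma<\psi'(2s)$ in the others. By the mean value theorem, successive differences of iterates contract in the maximum norm, so the iterates converge linearly. At the limit, the gradient in (5) vanishes and the Hessian is strictly diagonally dominant with positive diagonal. The limit is thus a strict local minimizer.

*Step 3: No local minimizer is approached up to time $E_m$.* Suppose that $n\le E_m$ and that $x(n),x(n+1)$ lie within distance $1$ of a local minimizer $\bar x$. Since $k(1)>3$, we have $n\ge1$.

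As in [9], the second-order condition bounds the nonzero entries of $\bar x$ from below. It gives $\psi'(\bar x_i)\ge B_{ii}\ge\beta-t>3/4$, so $|\bar x_i|>1$. Hence $x(n)$, $x(n+1)$, and $\bar x$ have the same sign pattern. On this support, $\psi(\bar x_i)=z_i(\bar x)$.

Suppose that $\bar g>0$ in some block. The equations for $k$ and $g$ give

$$(1-\beta)\bar d\le t\big(t\bar g+\tfrac12\big),\qquad (1-\beta)\bar g\le\bar d+4t(D+1).$$

Since $t\bar g\le G+1$, this yields $\bar g=O(t)<1$, a contradiction. So all $g$ vanish, and $n\ge2$.

Take $j$ with $E_{j-1}<n\le E_j$. The pattern changes between times $E_j$ and $E_j+1$, so $n<E_j$. In block $j$ we then have $\bar a,\bar b>0$, $\bar r=0$, and $\bar r_-\ge1$. If $\bar w>0$, then $\psi(\bar w)\le\beta\bar w+p-\xi/2$, contrary to (6). Hence $\bar w=0$.

Let $\phi(x)=\psi(x)-\beta x-p\ge0$. Stationarity in $a$ reads $\phi(\bar a)+t(\bar a+\bar b-2s)=0$, so $\bar a+\bar b\le2s$. The second-order condition in the direction $(1,-1)$ reads $\phi'(\bar a)+\phi'(\bar b)\ge0$. The function $\phi'$ is strictly increasing, strictly concave, and zero at $s$. These conditions therefore force $\bar a=\bar b=s$.

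Along $(a,b)=(s+u,s-u)$, however, the derivative of $F$ is

$$\phi(s+u)-\phi(s-u)=\tfrac13\psi'''(s)u^3+O(u^5),$$

which is negative for small $u>0$. So $\bar x$ is not a local minimizer. This proves $T_{\rm loc}(1)>E_m\ge\mathrm{tw}(m)$. ∎

*Remark 1:* Soft thresholding is nonexpansive. On the same data and with the same step size, the *soft* algorithm for $L_1$ regularization therefore contracts by the factor $1-\chi$ from the first step.

## V. Tower Lower Bound for Nearly Orthonormal Matrices

Theorem 1 bounds the first visit to the neighborhood of a local minimizer, but the algorithm may later leave that neighborhood. In this section we show that the last departure has no elementary bound, even under the condition $\mu\sigma_{\min}(A)^2>1/4$ of [3].

*Theorem 3:* For each $\delta\in(0,1/2)$ there is $\omega_0<1$ such that, for every rational $\omega\in[\omega_0,1)$, there is a finite set $\Sigma\subset\mathbb Q$ with the following property. Set $\mu=\omega$ and $\lambda=2/\omega$. For each $m\ge1$ there is an instance with $N=7m+2$, $M=O(N)$, entries in $\Sigma$, $\|A\|=1$, and $\mu A^TA\succeq(1-\delta)I$, on which the iterates from $x(0)=0$ converge to a point $x^*$ and

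$$T_{\rm supp}\ge\mathrm{tw}(m),\qquad \|x(n)-x^*\|\ge1\quad\text{for all }n<\mathrm{tw}(m).$$

*Proof:* The delay now comes from a resonance. A pair converges to $(4,4)$ with multipliers $t$ and $t^2$, and a switch waits for its mean to fall below $4$.

*Step 1: Construction.* Note that $\psi(4)=17/4$. Let $t>0$ be a sufficiently small rational, and put $\beta=t\psi'(4)$ and $\alpha=t^2\psi'(4)$. Thus

$$\beta h'(17/4)=t,\qquad \alpha h'(17/4)=t^2. \tag{13}$$

Block $j=1,\dots,m$ has coordinates $(g,w,a,b,k,r,v)$. Write $u=(a-b)/2$, $e=(a+b)/2-4$, $v_-=v_{j-1}$, and $w_+=w_{j+1}$, with $w_{m+1}=0$. Define

$$
\begin{aligned}
z_g&=\tfrac32+t^4(1+g-b),\\
z_w&=\tfrac32+t^3(10+10w-40v_-+a+b),\\
z_a&=\tfrac{17}4+\alpha e+\beta u+t^3w-t^2r,\\
z_b&=\tfrac{17}4+\alpha e-\beta u+t^3w-t^2r-t^4g,\\
z_k&=\tfrac{17}4+\tfrac\alpha2(k-4)+8t^2r,\\
z_r&=\tfrac32+tr+t^2\big(8(k-4)-2e+v\big),\\
z_v&=\tfrac32+tv+t^2\big(r-\tfrac12\big)-40t^3w_+.
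\end{aligned}\tag{14}
$$

One further coordinate $v_0$ obeys the last line, with the constant $r_0=1$.

The matrix $B$ is symmetric, with absolute row sums $O(t)$. Replace $a,b$ by the orthonormal coordinates $(a\pm b)/\sqrt2$. The diagonal entries of a block become

$$t^4,\quad 10t^3,\quad \alpha,\quad \beta,\quad \alpha/2,\quad t,\quad t.$$

Each off-diagonal entry is $O(\sqrt t)$ times the geometric mean of the two corresponding diagonal entries, and each row has boundedly many. Hence $\frac12t^4I\preceq B\preceq\delta I$ for small $t$. Lemma 1 applies with $\omega_0=1-t^4/2$.

*Step 2: The switches.* By induction, each value in (14) stays within $O(t)$ of its leading constant. So for $n\ge1$ we have $a,b,k\in(7/2,9/2)$ and $g,w,r,v\in\{0\}\cup(1,2)$.

Let $R_j$ be the first time at which $r_j>0$, with $R_0=0$. Comparing each line of (14) with the threshold $3/2$ shows that:

- $g_j(n)>0$ exactly when $n=1$;
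- $r_j(n)>0$ exactly when $n\ge R_j$;
- $v_j(n)>0$ exactly when $n>R_j$;
- $w_j(n)>0$ exactly when $1\le n\le R_{j-1}+1$.

For $n\le R_j$, (4) gives

$$0\le4-k(n)\le4(2t^2/3)^n. \tag{15}$$

Consequently, if $r(n)=0$ and $e(n)\ge0$, then $r(n+1)=0$.

*Step 3: While $w$ is on.* Assume that $R_{j-1}<\infty$. At $n=0$, $8(k-4)-2e=-24$. At $n=1$, we have $k\le4-2\alpha$ and $e\ge-16\alpha/3$, so this expression is again negative. Thus $r(1)=r(2)=0$.

At $n=1$ we also have $u=0$ and $z_b\ge17/4+t^3-8t^4$. Hence $b(2)\ge4+t^3/2$ and $0<u(2)\le2t^4$. Each further step with $w>1$ preserves $r=0$ and $b\ge4+t^3/2$, and multiplies $u$ by a factor in $(0,2t]$.

Let subscripts on $e$ and $u$ count the steps since time $R_{j-1}+2$. At that time $g=w=r=0$, and

$$e_0\ge t^3/2,\qquad 0<u_0\le2t^4(2t)^{R_{j-1}}. \tag{16}$$

*Step 4: The resonance.* Until time $R_j$, the pair evolves by $a',b'=h(17/4+\alpha e\pm\beta u)$. By (4) and (13),

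$$|e'|+u'\le3t(|e|+u),\qquad \Big|\frac{u'}{tu}-1\Big|\le t(|e|+u).$$

Since $|e_0|+u_0\le1$, these errors sum to $O(t)$. Therefore

$$\tfrac12t^iu_0\le u_i\le2t^iu_0.$$

Concavity and Taylor's formula give, with an absolute constant $c>0$,

$$t^2e-t^4e^2-t^2u^2\le e'\le t^2e-ct^2u^2.$$

For $Y_i=t^{-2i}e_i$, this becomes

$$Y_i-t^2e_iY_i-4u_0^2\le Y_{i+1}\le Y_i-cu_0^2/4. \tag{17}$$

If $R_j$ were infinite, the right inequality would give $Y_i\to-\infty$. By (15), $8(k-4)-2e$ would eventually be positive, and $r$ would come on. Hence $R_j<\infty$.

As long as $e_0,\dots,e_{i-1}$ are nonnegative, we have $0\le Y_l\le e_0$ for $l<i$, and $\sum_{l<i}t^2e_l\le1/2$. The left inequality in (17) then gives $Y_i\ge e_0/2-4iu_0^2$. So $e_i\ge0$ for all $i\le e_0/(8u_0^2)$. By Step 2 and (16),

$$R_j>\frac{e_0}{8u_0^2}\ge\frac{(2t)^{-2R_{j-1}}}{64t^5}\ge2\cdot2^{R_{j-1}}.$$

It follows that $\mathrm{tw}(m)\le R_m<\infty$. From time $R_m+1$ on, the sign pattern is constant and successive differences contract by the factor $\frac43\|B\|<1$. The iterates therefore converge. Finally, $r_m$ is zero before time $R_m$ and exceeds $1$ from then on, which proves both assertions. ∎

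*Remark 2:* From $x(0)=0$, both lower bounds extend to the adaptive rule [1, (46)], which places the threshold at the $(k+1)$th largest entry of $|z|$ for a sparsity level $k$. They also extend to its running minimum. Append $N+1$ decoupled coordinates with $z_i=(1-\omega)x_i+3/2$, and take $k=N$. By induction, the new coordinates stay zero and the $(k+1)$th largest entry is always $3/2$. The rule thus returns $\lambda_n\mu=2$ at every step, and the original trajectory is unchanged.

## VI. Conclusion

We have studied the worst-case duration of the transient phase of the *half* algorithm, for matrices of full column rank and a fixed rational value of $\mu\|A\|^2$ below $1$. The results are as follows.

1) The time to approach a local minimizer passes from nearly linear in $N$ to nonelementary as the lower bound on $\mu\sigma_{\min}(A)^2$ crosses $1/4$. For the step size recommended in [1], the critical condition number of $A$ is just below $2$.
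2) For step sizes sufficiently close to $\|A\|^{-2}$, the time to approach the limit is nonelementary under every bound $\kappa>1$ on the condition number.

Both constructions use exact arithmetic and exactly tuned data. The first uses a degenerate saddle, and the second a resonance at a point where one entry of $z$ equals the threshold. They do not conflict with the good performance observed on random instances. They also do not conflict with the descent inequality, which guarantees a step of length at most $\varepsilon$ within $O(\varepsilon^{-2})$ iterations but does not locate the iterate.

We have not treated the borderline case $\chi=1/4$. We also do not know whether a tower of height polynomial in the input length is an upper bound for rational data.
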